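\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\LN}{\mathrm{LN}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}

\title{A priori guarantees of global convergence for deep Residual Networks and Transformers beyond the kernel regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we prove that noiseless gradient training converges globally for sufficiently deep residual networks with layer normalization, including Transformers. The width is fixed and the residual branches are scaled by $1/\sqrt{L}$, where $L$ is the depth. In this scaling the network does not follow its linearization, and earlier guarantees required a small initial loss. We remove that requirement for networks with a scalar linear readout and zero-initialized branches. Arbitrary targets on a finite sample are fitted exponentially fast by gradient flow and gradient descent, and in finite time by a non-Lipschitz weight update. For a general data distribution the risk comes arbitrarily close to the Bayes risk. All settling times are bounded a priori and independently of depth. The bounds are exponential in the parameters of the problem in general, and polynomial when the readout is the channel mean with a trainable gain. Finally, we prove robustness against input perturbations and show that our one condition on the initial readout cannot be dropped.
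\end{abstract}

\section{Introduction}
Deep networks are trained by descending a non-convex loss, and in practice the descent usually succeeds. One would like to know before training starts that it will succeed, and how long it will take. Such guarantees are well understood when the network stays close to its linearization in the weights. Much less is known when training changes the hidden representations substantially. Different inputs may then be merged, back-propagated signals may vanish, and the gradient may become negligible while the loss is still large.

The guarantees based on the tangent kernel \cite{jacot,du,allenzhu,zougu,nguyen} use a width that grows with the sample size in order to keep the features near their initial values. Mean-field theory lets the features move. Its basic optimality theorems, for shallow networks \cite{chizatbach} (see also \cite{petit}) and for residual networks \cite{lu,ding}, assume that training converges. Isobe \cite{isobe} proves convergence to a critical point under regularization, and Chen et al.\ \cite{chen} prove global convergence with feature learning when one layer is trained. For very deep residual networks, a standard choice is to scale each branch by $1/\sqrt L$ \cite{yang,bordelon}. Each block then changes little, but the hidden states move by an amount of order one and the dynamics remain non-linear \cite{chizat}. The work closest to ours is that of Barboni, Peyr\'e and Vialard \cite{bpv22}, who study the corresponding infinite-depth model. Their gradient lower bound decays exponentially with the size of the weights, so it gives convergence only when the initial loss is small relative to the conditioning of the kernel. The extensions to mean-field residual networks \cite{bpv24} and to Transformers \cite{bhfp} are local in the same sense.

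Control theory suggests how to pass from a gradient bound to a settling time. A Lyapunov function with $\dot E\le -cE^{\gamma}$ and $\gamma<1$ vanishes in finite time \cite{bhat}, and gradient flows can be rescaled to exploit this \cite{cortes,romero}. Rankawat, Rankawat and Oza \cite{rro} proposed a weight update of this kind for multi-layer networks. Their argument treats one training example. It also needs the back-propagated errors to stay away from zero, whereas their assumption bounds only the activations. The missing step is therefore a lower bound on the gradient that holds along the whole trajectory.

The focus of this paper is such a bound. We show that, with layer normalization \cite{ba} in front of each block, the bound decays only like the reciprocal of the distance travelled by the weights. Since $\int^\infty d\rho/\rho$ diverges, any initial loss is exhausted within a finite distance. Our contributions are threefold.
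\begin{enumerate}
\item Arbitrary targets on a finite sample are fitted exactly, with a settling time independent of depth (Theorem \ref{t:finite}). This holds for gradient flow and for the update of \cite{rro}, under their condition $\alpha+\beta<1$ for finite-time convergence.
\item The Bayes risk is reached to any accuracy for every data distribution with bounded inputs and square-integrable targets (Theorem \ref{t:bayes}). Convergence of the weights is not assumed.
\item With a mean readout and a trainable gain, the time and the required depth are polynomial (Theorem \ref{t:poly}).
\end{enumerate}
To our knowledge, these are the first global guarantees in this scaling that need no small initial loss, no large width and no injected noise.

Several ingredients have precedents. Gradient bounds of order $1/\rho$ appear in Cerami's compactness condition \cite{cerami} and in continuation methods for motion planning \cite{chitour}. Gassiat and Suciu \cite{gassiat} use them for gradient flows on control spaces. The fact that normalized blocks ignore the channel mean is used in \cite{jiang} to simplify Transformers. Connections from hidden units to the output are known to improve the loss landscape \cite{nmh}, and Shamir \cite{shamir} compares a residual network with a shallow predictor by testing the gradient in a suitable direction. What is new here is a uniform $1/\rho$ bound for deep networks, obtained from an initial segment of blocks that shrinks as training proceeds, and the growth argument that makes the resulting time polynomial.

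Section \ref{s:alg} defines the weight update, proves the three results, and treats input perturbations and discrete time. Section \ref{s:ex} verifies the assumptions for perceptron blocks and for attention, and gives a counterexample. Section \ref{s:con} lists the limitations.

\section{Algorithm for weight update}\label{s:alg}
An input is a matrix $x\in\R^{D\times S}$ whose columns are tokens. An ordinary residual network has $S=1$. Let $\iota=D^{-1/2}(1,\dots,1)^\top$ and $P=I-\iota\iota^\top$. Inputs are bounded and centered, meaning $\iota^\top x=0$. Centering can be arranged without loss of information by appending one coordinate. Layer normalization acts on each column by
\[
\LN(h)=\frac{Ph}{\sqrt{\varepsilon_0+|Ph|^2/D}},\qquad \varepsilon_0>0,
\]
where $|\cdot|$ denotes the Euclidean or Frobenius norm. The network is
\begin{equation}\label{e:net}
h_0=x,\qquad h_l=h_{l-1}+\frac1{\sqrt L}\,U_l\,\varphi_l\big(\LN(h_{l-1});w_l\big),\qquad f(x)=a\cdot h_L^{\rm last}.
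\end{equation}
Here $\varphi_l$ is a smooth map with values in $\R^{m\times S}$, $U_l\in\R^{D\times m}$, and the superscript selects the last column. The map $\varphi_l$ depends only on the parity of $l$, so attention and perceptron blocks may alternate. Block $l$ has weights $\theta_l=(U_l,w_l)\in\R^B$. The dimensions $D,S,m,B$ are fixed throughout.

Let $(x,y)$ have law $\mathcal D$, with $\Ex y^2<\infty$. Fix $\alpha\in(0,1]$ and the conjugate exponents $q=1+\alpha$ and $p=q/\alpha\ge2$. As in \cite{rro}, the candidate Lyapunov function is the loss
\[
E=\frac1q\,\Ex|e|^q,\qquad e=f(x)-y .
\]
We write $\|e\|=(qE)^{1/q}$ and $\psi=\sign(e)|e|^\alpha$, so that $\nabla E=\Ex[\psi\nabla f]$. Each coordinate of the vector $\theta$ of trained weights follows
\begin{equation}\label{e:law}
\dot\theta_j=-k\,L^{(\alpha-1)/2}\,E^\beta\,\sign(\partial_jE)\,|\partial_jE|^\alpha ,\qquad k>0,\quad\beta\in\R,
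\end{equation}
and training stops if $E=0$. This is the update of \cite{rro}, with its gain normalized for depth. The choice $\alpha=k=1$, $\beta=0$ is gradient flow on the square loss.

All block weights are trained. The readout $a$ is either fixed or, when $\alpha=1$, trained as well. A trained readout ranges over $\R^D$ or over the line $\R\iota$. The right side of \eqref{e:law} is continuous where $E>0$, so solutions exist there, and our statements hold for every maximal solution.

Let $|\cdot|_r$ be the entrywise $\ell_r$ norm and put $\|v\|_r=L^{1/2-1/r}|v|_r$. The norms $\|\cdot\|_p$ and $\|\cdot\|_q$ are dual, and both are Euclidean when $\alpha=1$. Substituting \eqref{e:law} gives
\begin{equation}\label{e:diss}
-\dot E=kE^\beta\|\nabla E\|_q^q=\|\nabla E\|_q\,\|\dot\theta\|_p .
\end{equation}

\begin{assumption}\label{a:init}
Initially $U_l=0$ for all $l$. The initial inner weights $w_l^0$ are independent, and their laws have bounded support and depend only on the parity of $l$. The initial readout satisfies $s_0:=|a\cdot\iota|>0$.
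\end{assumption}

Zero initialization of the last matrix in a branch is common practice \cite{fixup}, and a readout drawn from a density has $s_0>0$ almost surely. We regard the initial readout as given, so probabilities refer to the $w_l^0$. The initial output is $a\cdot x^{\rm last}$. Hence an upper bound $E_0>0$ on the initial loss is known a priori.

The map $\LN$ is bounded and has bounded derivatives. We can therefore fix $M\ge1$ that bounds the norm and the Lipschitz constant of $(h,w)\mapsto\varphi_l(\LN(h);w)$, for all $h$ and all $w$ within distance $1$ of the initial supports.

\subsection{Motivation}
Let $z_l(x)\in\R^m$ be the last column of $\varphi_l(\LN(h_{l-1});w_l)$, and let $z_l^0(x)$ be its value at the initial weights $\theta^0$. Put $s=a\cdot\iota$ and $u_l=U_l^\top\iota$. Since the input is centered,
\begin{equation}\label{e:split}
f(x)=a\cdot Ph_L^{\rm last}+\frac{s}{\sqrt L}\sum_{l=1}^Lu_l\cdot z_l(x).
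\end{equation}
A block reads only $Ph_{l-1}$. Thus neither $Ph_L$ nor any $z_l$ depends on $u=(u_1,\dots,u_L)$, and $f$ is affine in $u$.

Equation \eqref{e:split} also gives $s\,\partial_sE=u\cdot\nabla_uE$. When the readout is trained, this yields a conservation law of the kind studied in \cite{duhulee}:
\begin{equation}\label{e:cons}
s^2=s_0^2+|u|^2 .
\end{equation}
So $|s|\ge s_0$ along every solution, whether the readout is fixed or trained.

The features $z_l$ may still degenerate. Suppose, however, that $\alpha=1$ and that the weights have travelled a distance $\rho$. The first $N$ blocks displace the state by at most about $\rho\sqrt{N/L}$. If $\sqrt{N/L}$ is a small multiple of $1/\rho$, these blocks still see nearly the original input, and they contribute a term of order $\sqrt{N/L}$ to the gradient. The next lemma makes this precise.

\begin{lemma}\label{l:main}
Let Assumption \ref{a:init} hold, and let $\eta\in(0,1]$, $R>0$ and $N_0\ge1$. There is $L_0$ with the following property. Let $L\ge L_0$, and let $r\in[0,\infty)^L$ satisfy $\rho:=\|r\|_p\le R$. Then there is an even $N\in[N_0,L]$ such that, for any $v_1,\dots,v_N\in\R^m$ of norm at most $V$, some direction $Z$ that changes only $u$ satisfies
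\begin{equation}\label{e:emul}
\|Z\|_p\le\frac{4M\sqrt B\,V}{\eta}(1+\rho),\qquad
\Big|\nabla f(x)\cdot Z-\frac sN\sum_{l\le N}v_l\cdot z_l^0(x)\Big|\le3MV\eta\,|s| .
\end{equation}
The second bound holds for all inputs $x$ and all $\theta$ with $|\theta_l-\theta_l^0|_p\le r_l$ for every $l$. If the $\varphi_l$ grow at most polynomially in $w$, then $L_0$ is polynomial in $R$, $1/\eta$ and $N_0$.
\end{lemma}

\begin{proof}
Since $p\ge2$, we have $\sum_lr_l^2\le\rho^2$ and $|\theta_l-\theta_l^0|\le\sqrt B\,r_l\le\sqrt BR$. Hence the set $J=\{l:\sqrt B\,r_l>\eta\}$ has at most $BR^2/\eta^2$ elements. Let $M_R$ bound $|\varphi_l(\LN(h);w)|$ for $w$ within $\sqrt BR$ of the initial supports. Put $\gamma=\eta/(2M\sqrt B)$, and choose $L_0$ so that
\[
L_0\Big(\frac{\gamma}{1+R}\Big)^q\ge2\max\Big\{2,N_0,\frac{BR^2}{\eta^3}\Big\},\qquad
\frac{B^{3/2}R^3M_R}{\eta^2\sqrt{L_0}}\le\frac\eta2 .
\]
Let $N$ be the largest even integer not exceeding $L(\gamma/(1+\rho))^q$. It is at least half of this number. Therefore $N\ge N_0$, $|J|\le\eta N$, and
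\[
\frac{\gamma}{2(1+\rho)}\le\Big(\frac NL\Big)^{1/q}\le\frac{\gamma}{1+\rho}.
\]
In \eqref{e:net}, the blocks in $J$ displace the state by at most $\eta/2$ in total. For $l\le N$, H\"older's inequality then gives
\[
|h_l-x|\le\frac\eta2+\frac{M\sqrt B}{\sqrt L}\sum_{j\le N}r_j\le\frac\eta2+M\sqrt B\Big(\frac NL\Big)^{1/q}\rho\le\eta .
\]
Consequently $|z_l(x)-z_l^0(x)|\le2M\eta$ whenever $l\le N$ and $l\notin J$.

For these $l$, let the $U_l$ component of $Z$ be $(\sqrt L/N)\,\iota v_l^\top$, and let all other components vanish. Then $\|Z\|_p\le V(L/N)^{1/q}$, which gives the first bound. By \eqref{e:split},
\[
\nabla f(x)\cdot Z=\frac sN\sum_{l\le N,\ l\notin J}v_l\cdot z_l(x).
\]
Replacing $z_l$ by $z_l^0$ costs at most $2MV\eta|s|$. Restoring the indices in $J$ costs at most $MV\eta|s|$.
\end{proof}

The radius $R$ affects only the required depth. It does not appear in \eqref{e:emul}, so we may choose it after the constants in the gradient bound have been fixed.

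\subsection{Finite Sample Case}
Let $\mathcal D$ be uniform on $(x_1,y_1),\dots,(x_n,y_n)$. Define the $n\times n$ matrices
\[
(G_N)_{ij}=\frac1N\sum_{l\le N}z_l^0(x_i)\cdot z_l^0(x_j),\qquad G=\Ex_{w^0}\,G_2 .
\]

\begin{assumption}\label{a:gram}
The smallest eigenvalue $\lambda$ of $G$ is positive.
\end{assumption}

Section \ref{s:ex} shows that, for the usual blocks, this only asks the inputs to be distinct. No relation between $\lambda$ and the targets is required.

\begin{theorem}\label{t:finite}
Let Assumptions \ref{a:init} and \ref{a:gram} hold, and put
\[
\mu=\frac{s_0\lambda^2}{256M^4n^3\sqrt B},\qquad R=\exp\frac{(qE_0)^{1/q}}{\mu}.
\]
For each $\delta\in(0,1)$ there is $L_0$ such that, if $L\ge L_0$, then with probability at least $1-\delta$ every solution of \eqref{e:law} satisfies
\begin{equation}\label{e:lyap}
\dot E\le-k(\mu/R)^qE^{\alpha+\beta}
\end{equation}
while $E>0$, and the weights converge to a point of zero loss. The loss decays exponentially if $\alpha+\beta=1$. If $\alpha+\beta<1$, it vanishes by the time
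\[
T=\frac{(R/\mu)^q\,E_0^{1-\alpha-\beta}}{k(1-\alpha-\beta)} .
\]
\end{theorem}

\begin{proof}
Hoeffding's inequality, applied to each entry, shows that for even $N$ the bound $G_N\succeq(\lambda/2)I$ fails with probability at most $2n^2\exp(-N\lambda^2/(8n^2M^4))$. Choose $N_0$ so that these numbers sum to at most $\delta$ over $N\ge N_0$. We work on the event that the bound holds for all even $N\in[N_0,L]$. Take $L_0$ from Lemma \ref{l:main} with
\begin{equation}\label{e:eta}
\eta=\frac{\lambda}{16M^2n^{3/2}},
\end{equation}
which is at most $1$ because $\lambda\le M^2$.

Consider any $\theta$ with $\rho=\|\theta-\theta^0\|_p\le R$ and $|s|\ge s_0$. Let $\mathbf e=(e_1,\dots,e_n)$ be its vector of errors. Apply the lemma with $r_l=|\theta_l-\theta_l^0|_p$ and
\[
v_l=\sum_j(G_N^{-1}\mathbf e)_j\,z_l^0(x_j).
\]
Then $N^{-1}\sum_{l\le N}v_l\cdot z_l^0(x_i)=e_i$. Since $|\mathbf e|\le n\|e\|$, we may take $V=2Mn^{3/2}\|e\|/\lambda$. By \eqref{e:emul},
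\begin{equation}\label{e:slack}
\big|s^{-1}\nabla f(x_i)\cdot Z-e_i\big|\le4MV\eta=\tfrac12\|e\| .
\end{equation}
The spare term $MV\eta$ will be used in Section \ref{s:pert}. As $\Ex|\psi|\le\|e\|^\alpha$, we obtain $s^{-1}\nabla E\cdot Z\ge\|e\|^q/2$. Also $\|Z\|_p\le128M^4n^3\sqrt B\,\lambda^{-2}\|e\|(1+\rho)$. Duality now gives
\begin{equation}\label{e:key}
\|\nabla E\|_q\ge\frac{\mu\,\|e\|^\alpha}{1+\rho}.
\end{equation}

Let $\ell(t)=\int_0^t\|\dot\theta\|_p$ be the length of a solution, so that $\rho\le\ell$. While $\ell\le R$ and $E>0$, equations \eqref{e:diss} and \eqref{e:key} imply
\begin{equation}\label{e:length}
\frac{d}{dt}\|e\|=\frac{\dot E}{\|e\|^\alpha}\le-\mu\,\frac{d}{dt}\log(1+\ell).
\end{equation}
Integration yields $1+\ell\le R$. Hence $\ell$ never reaches $R$, the solution continues as long as $E>0$, and the weights converge. Substituting \eqref{e:key} and $1+\rho\le R$ into \eqref{e:diss} proves \eqref{e:lyap}. The remaining claims follow by integrating \eqref{e:lyap}.
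\end{proof}

\subsection{General Distribution Case}
For a general law $\mathcal D$ there is no positive smallest eigenvalue, so we compare the network with a fixed predictor. Let $\mathcal F_V$ consist of the functions
\[
g(x)=\frac12\sum_{j=1,2}\Ex_{w_j^0}\big[v^{(j)}(w_j^0)\cdot z_j^0(x)\big]
\]
with $v^{(1)},v^{(2)}$ measurable and bounded in norm by $V$. Write $E[g]=\Ex|g(x)-y|^q/q$. The Bayes risk $E^\star$ is the infimum of $E[g]$ over all measurable $g$.

\begin{assumption}\label{a:dense}
The union of the classes $\mathcal F_V$ is dense in $L^2$ of the input distribution.
\end{assumption}

On a finite sample of distinct inputs, this is equivalent to Assumption \ref{a:gram}. Indeed, both say that no non-zero vector is orthogonal to all the features.

\begin{theorem}\label{t:bayes}
Let Assumptions \ref{a:init} and \ref{a:dense} hold, and let $\varepsilon,\delta\in(0,1)$. There are $T$ and $L_0$ such that, for every $L\ge L_0$, with probability at least $1-\delta$ every solution of \eqref{e:law} reaches $E\le E^\star+\varepsilon$ by time $T$. The time $T$ is given by \eqref{e:Tbayes} and does not depend on $L$ or $\delta$.
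\end{theorem}

\begin{proof}
We may assume $E_0>\varepsilon$. Put $f_0=0$ if the readout is trained, and $f_0(x)=a\cdot x^{\rm last}$ if it is fixed. At every $\theta$ there is a direction $Y$ with
\[
\nabla f\cdot Y=f-f_0,\qquad\|Y\|_p\le C_1(1+\rho),\qquad\rho=\|\theta-\theta^0\|_p .
\]
For a trained readout, let $Y$ move $a$ in the direction $a$, and take $C_1=1+|a(0)|$. For a fixed readout, let the $U_l$ component of $Y$ be $\iota a^\top U_l/s$, and take $C_1=\sqrt B|a|/s_0$. The identity then follows from \eqref{e:net} and \eqref{e:split}.

Bounded functions are dense in $L^q$, and $E[\cdot]$ is continuous on $L^q$ and hence on $L^2$. So there are $V\ge1$ and $g\in\mathcal F_V$ with $E[f_0+g]\le E^\star+\varepsilon/2$. Define
\begin{equation}\label{e:const}
C_0=(qE_0)^{1/p},\qquad\eta=\min\Big\{1,\frac{\varepsilon}{16C_0MV}\Big\},\qquad K=\frac{4M\sqrt B\,V}{\eta}.
\end{equation}
Whenever $E\le E_0$, we have $\|\psi\|_{L^2}\le\|\psi\|_{L^p}\le C_0$.

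Let $v_l=v^{(j)}(w_l^0)$, where $j$ has the parity of $l$, and let $g_N=N^{-1}\sum_{l\le N}v_l\cdot z_l^0$. For even $N$, the expectation of $\|g_N-g\|_{L^2}$ is at most $MV/\sqrt N$. If $N\ge4/\eta^2$, the bounded differences inequality shows that this norm exceeds $MV\eta$ with probability at most $\exp(-N\eta^2/8)$. Choose $N_0\ge4/\eta^2$ so that these probabilities sum to at most $\delta$ over $N\ge N_0$, and exclude the corresponding events. Lemma \ref{l:main} then supplies a direction $Z$ with
\begin{equation}\label{e:Zg}
\|Z\|_p\le K(1+\rho),\qquad C_0\,\big\|s^{-1}\nabla f\cdot Z-g\big\|_{L^2}\le4C_0MV\eta\le\frac\varepsilon4 .
\end{equation}
We apply the lemma with the radius
\[
R=\exp(E_0/\nu),\qquad\text{where}\quad\nu=\frac{\varepsilon}{4(C_1+K/s_0)} .
\]

Suppose that $\rho\le R$, $|s|\ge s_0$ and $E^\star+\varepsilon\le E\le E_0$. The loss is convex in the predictor, so
\[
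\frac\varepsilon2\le E-E[f_0+g]\le\Ex\big[\psi\,(f-f_0-g)\big]\le\nabla E\cdot(Y-Z/s)+\frac\varepsilon4 .
\]
It follows that
\begin{equation}\label{e:key2}
\|\nabla E\|_q\ge\frac{\nu}{1+\rho}.
\end{equation}
By \eqref{e:diss}, the quantity $E+\nu\log(1+\ell)$ does not increase while $E\ge E^\star+\varepsilon$ and $\ell\le R$. As before, this gives $1+\ell\le R$ until the desired accuracy is reached. Up to that moment $\dot E\le-k(\nu/R)^qE^\beta$ and $E\ge\varepsilon$. The moment therefore comes no later than
\begin{equation}\label{e:Tbayes}
T=\frac{(R/\nu)^q}{k}\int_\varepsilon^{E_0}r^{-\beta}\,dr .
\end{equation}
\end{proof}

\subsection{Polynomial settling time}
The radii above are exponentially large because $\int d\rho/\rho$ diverges slowly. This can be avoided if the output is the channel mean times a trainable gain. By \eqref{e:cons}, growth of $u$ raises the gain, and a larger gain makes $u$ grow faster. A persistent excess loss would then force exponential growth of the weights, which a gradient flow with bounded loss cannot sustain.

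\begin{theorem}\label{t:poly}
Let Assumption \ref{a:init} hold, let the readout be $a=s\iota$ with $s$ trained from $s(0)=1$, and let the $\varphi_l$ grow at most polynomially in $w$.
\begin{enumerate}
\item[(a)] Let $\mathcal D$ be arbitrary, $V\ge1$, $g\in\mathcal F_V$ and $\varepsilon,\delta\in(0,1)$. There are
\[
T=O\big((V/\varepsilon)^4\log^2(2V/\varepsilon)\big),\qquad L_0=\mathrm{poly}\big(V,1/\varepsilon,\log(1/\delta)\big)
\]
such that, for $L\ge L_0$, gradient flow satisfies $E(T)\le E[g]+\varepsilon$ with probability at least $1-\delta$. The implied constants depend only on the blocks, their initial laws and, polynomially, on $E_0$.
\item[(b)] Under Assumption \ref{a:gram}, Theorem \ref{t:finite} holds for $\alpha=1$ with $R$ polynomial in $n$, $1/\lambda$ and $\max_i|y_i|$, and with $L_0$ polynomial in these quantities and $\log(1/\delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
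(a) Take $\eta$ and $K$ from \eqref{e:const}, and take $N_0$ and the event from the proof of Theorem \ref{t:bayes}. Choose $T>1$ such that, with $R_1=\sqrt{TE_0}$,
\begin{equation}\label{e:Tpoly}
\varepsilon(T-1)>2K(1+R_1)\log\big(T(1+R_1)\big).
\end{equation}
Since $K=O(V^2/\varepsilon)$, this is possible with $T$ of the stated size.

Put $r_l=\int_0^T|\dot\theta_l|\,dt$. The Cauchy--Schwarz inequality and \eqref{e:diss} give $\sum_lr_l^2\le TE_0=R_1^2$, and likewise $\ell(T)\le R_1$. Apply Lemma \ref{l:main} to this vector $r$, with radius $R_1$. It requires only a polynomial depth. It provides one direction $Z$, with $|Z|\le K(1+R_1)$, for which the second bound in \eqref{e:Zg} holds at all times in $[0,T]$.

Suppose that $E(T)>E[g]+\varepsilon$. By monotonicity and convexity, $\Ex[e(f-g)]>\varepsilon$ on $[0,T]$. Let $\zeta(t)=(\theta(t)-\theta^0)\cdot Z$. We have $s\ge1$ by \eqref{e:cons}, and $s\dot s=-\Ex[ef]$ because $f$ is proportional to $s$. Hence
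\[
\dot\zeta=-\Ex[e\,\nabla f\cdot Z]\ge s\Big(\Ex[e(f-g)]-\Ex[ef]-\frac\varepsilon4\Big)\ge\frac\varepsilon2\,s+s^2\dot s .
\]
With $A(t)=\int_0^ts$, integration gives $\zeta\ge\varepsilon A/2+(s^3-1)/3\ge\varepsilon A/2$.

On the other hand, $Z$ changes only $u$, so \eqref{e:cons} gives $\zeta\le|u||Z|\le K(1+R_1)\dot A$. Since $A(1)\ge1$, we conclude that
\[
A(T)\ge\exp\frac{\varepsilon(T-1)}{2K(1+R_1)} .
\]
But $s\le1+R_1$ on $[0,T]$, so $A(T)\le T(1+R_1)$. This contradicts \eqref{e:Tpoly}.

(b) Let $\mathbf y$ be the vector of targets. The coefficients $v^{(j)}=\sum_i(G^{-1}\mathbf y)_i\,z_j^0(x_i)$ define an interpolant $g\in\mathcal F_V$ with $V=1+M\sqrt n|\mathbf y|/\lambda$. Part (a) with $\varepsilon=\mu^2/2$ gives $\|e\|\le\mu$ and $\ell\le R_1$ at time $T$.

Put $R=3(1+R_1)$, and enlarge $L_0$ so that \eqref{e:key} holds for $\rho\le R$. We allow failure probability $\delta/2$ for each of the two events. Integrating \eqref{e:length} from time $T$ shows that $1+\ell$ grows by a factor of less than $3$. Thus $1+\ell\le R$ on the whole trajectory. For $\alpha=1$, changing $k$ or $\beta$ only reparametrizes this trajectory, so \eqref{e:lyap} follows as before.
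\end{proof}

\subsection{Sensitivity to perturbations}\label{s:pert}
Bounded, centered random perturbations of the inputs only change the law $\mathcal D$, to which Theorem \ref{t:bayes} applies under Assumption \ref{a:dense}. The next result allows perturbations chosen by an adversary who has seen the initial weights.

\begin{theorem}\label{t:pert}
On the event of Theorem \ref{t:finite}, its conclusions hold simultaneously for all samples $(x_i+\Delta x_i,y_i')$ that have centered inputs, initial loss at most $E_0$, and $|\Delta x_i|\le\lambda/(16M^2n^{3/2})$.
\end{theorem}

\begin{proof}
Define $v_l$ as before, from the unperturbed inputs and the errors on the perturbed sample. Each $z_l^0$ is $M$-Lipschitz, and $|\Delta x_i|\le\eta$ by \eqref{e:eta}. The perturbation therefore changes the average in \eqref{e:emul} by at most $MV\eta$. So \eqref{e:slack} holds at $x_i+\Delta x_i$, and the rest of the proof is unchanged.
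\end{proof}

Discretizing time is a second kind of perturbation, which was left open in \cite{rro}. It requires a smoothness bound that is uniform in depth.

\begin{lemma}\label{l:smooth}
Let $\alpha=1$ and $R>0$. On the ball $|\theta-\theta^0|\le R$, the states $h_l$, the loss, and their first two derivatives in $\theta$ are bounded by a constant $H(R)$ independent of $L$. This also holds when $s_0=0$.
\end{lemma}

\begin{proof}
Let primes denote derivatives along a unit direction $Z$, and put $\omega_l=(|U_l|+|Z_l|)/\sqrt L$. Then $\sum_l\omega_l\le R+1$. For a constant $C$ that depends on $R$ but not on $L$, equation \eqref{e:net} gives $|h_l|\le|h_{l-1}|+C\omega_l$ and
\[
|h_l'|\le|h_{l-1}'|+C\omega_l(1+|h_{l-1}'|),\qquad
|h_l''|\le|h_{l-1}''|+C\omega_l\big(|h_{l-1}''|+(1+|h_{l-1}'|)^2\big).
\]
The discrete Gr\"onwall inequality bounds these quantities in turn. The bounds for the loss follow from the chain rule.
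\end{proof}

\begin{theorem}\label{t:gd}
Let $\alpha=1$, and consider gradient descent $\theta^{j+1}=\theta^j-\tau\nabla E(\theta^j)$. In the setting of Theorem \ref{t:finite} or Theorem \ref{t:bayes}, there are $\tau_0>0$ and $L_0$ such that the following holds with probability at least $1-\delta$ whenever $0<\tau\le\tau_0$ and $L\ge L_0$. In the first setting,
\[
E(\theta^j)\le\Big(1-\frac{\tau\mu^2}{4R^8}\Big)^jE_0\qquad\text{for all }j.
\]
In the second, $E\le E^\star+\varepsilon$ is reached within $\lceil8R^8E_0/(\tau\nu^2)\rceil$ steps.
\end{theorem}

\begin{proof}
Use Lemma \ref{l:main} with radius $R^4$, and put $\tau_0=\min\{1/H(R^4),\,s_0^2/(4E_0)\}$. Let $\ell_j$ be the total length of the first $j$ steps. We show by induction that $1+\ell_j\le R^4$, in the second setting only until the desired accuracy is reached.

Suppose this holds up to index $j$. Each step up to and including the next one has length at most $1$ and stays in the ball of radius $R^4$. Each therefore lowers the loss by at least $\tau|\nabla E|^2/2$.

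For a trained readout, one step changes $s^2-|u|^2$ by $\tau^2(|\partial_sE|^2-|\nabla_uE|^2)$. Summing gives $s^2\ge s_0^2-2\tau E_0\ge s_0^2/4$. Thus \eqref{e:key} and \eqref{e:key2} hold at the iterates with $\mu/2$ and $\nu/2$ in place of $\mu$ and $\nu$.

In the first setting, it follows that
\[
\|e^j\|-\|e^{j+1}\|\ge\frac{E(\theta^j)-E(\theta^{j+1})}{\|e^j\|}\ge\frac\mu4\,\frac{\ell_{j+1}-\ell_j}{1+\ell_j}\ge\frac\mu4\log\frac{1+\ell_{j+1}}{1+\ell_j}.
\]
In the second, $E(\theta^j)-E(\theta^{j+1})$ obeys the same lower bound with $\nu$ in place of $\mu$. Summing over the steps gives $1+\ell_{j+1}\le R^4$ in both cases. Each step therefore lowers the loss by at least $\tau\mu^2E/(4R^8)$ in the first setting, and by at least $\tau\nu^2/(8R^8)$ in the second.
\end{proof}

\begin{remark}
The hidden representations do move. For gradient flow on a finite sample, the initial velocity of $h_L^{\rm last}(x_i)$ is $-a(G_L\mathbf e)_i/n$, and Lemma \ref{l:smooth} bounds the acceleration uniformly in $L$. Moreover $G_L\to G$, and the derivative of $\LN$ is injective on centered vectors. If $Pa\ne0$ and $\mathbf e\ne0$ initially, some normalized state therefore moves by an amount that stays bounded below as $L\to\infty$.
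\end{remark}

\section{Examples}\label{s:ex}
This section verifies Assumptions \ref{a:gram} and \ref{a:dense} for two architectures. In both, the width $D\ge2$ and the block size $m\ge1$ are arbitrary, and the law of $w_1^0$ has a positive density on some open set.

Both proofs start from the same observation. If $\chi\in L^2$ is orthogonal to every $\mathcal F_V$, then $\Ex_x[\chi(x)z_1^0(x)]$ vanishes for almost every value of $w_1^0$. When the block is real analytic, this expectation is analytic in $w_1^0$, so it vanishes for every value. It remains to deduce $\chi=0$.

\medskip\noindent\textbf{Perceptron blocks.}

\begin{proposition}\label{p:mlp}
Let $S=1$ and $\varphi_1(\hat x;W,b)=\sigma(W\hat x+b)$, where $\sigma$ is real analytic and not a polynomial, such as the sigmoid, $\tanh$ or GELU. Then Assumption \ref{a:dense} holds for every input distribution.
\end{proposition}

\begin{proof}
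We have $\Ex[\chi(x)\sigma(\omega\cdot\LN(x)+b)]=0$ for all $\omega$ and $b$. For continuous non-polynomial $\sigma$, the functions $\hat x\mapsto\sigma(\omega\cdot\hat x+b)$ span a dense subspace of the continuous functions on any compact set \cite{leshno}. Hence $\Ex[\chi(x)\mid\LN(x)]=0$. Since $\LN$ is injective on centered vectors, $\chi=0$.
\end{proof}

\noindent\textbf{Transformers.} Consider words $(c_1,\dots,c_S)$ of length $S\ge2$ over a finite alphabet. Column $t$ of the input is $P(\xi_{c_t}+\pi_t)$, where the letter embeddings $\xi_c$ and position embeddings $\pi_t$ are fixed vectors. Write $\hat x_t$ for the normalized columns. Let the odd blocks contain an attention head, whose last column is
\[
\sum_{t=1}^S\mathrm{softmax}_t\big((W_Q\hat x_S+b_Q)\cdot W_K\hat x_t\big)\,W_V\hat x_t .
\]
Further heads and the even blocks are arbitrary. The link between attention kernels and the independence of log-sum-exp functions appears in \cite{bhfp}. For words there is a short direct argument.

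\begin{proposition}
For almost every choice of embeddings, Assumption \ref{a:dense} holds for every distribution on words.
\end{proposition}

\begin{proof}
Put $\hat x_{c,t}=\LN(\xi_c+\pi_t)$. A non-trivial integer combination $\sum k_{c,t}\hat x_{c,t}$ is analytic in the embeddings. It is not identically zero, since its mixed derivative in $\xi_c$ and $\pi_t$ is $k_{c,t}$ times the second derivative of $\LN$. So for almost all embeddings no such combination vanishes. We can then choose $\omega$ such that the numbers $\vartheta_{c,t}=\omega\cdot\hat x_{c,t}$ are linearly independent over $\mathbb Q$.

Set $W_Q=0$ and $b_Q=(r,0,\dots,0)^\top$, and let the first rows of $W_K$ and $W_V$ be $\omega^\top$. On word number $i$, the first coordinate of the head is $n_i(X)/d_i(X)$, where
\[
d_i(X)=\sum_tX_{c_t,t},\qquad n_i(X)=\sum_t\vartheta_{c_t,t}X_{c_t,t},\qquad X_{c,t}=\exp(r\vartheta_{c,t}).
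\]
Suppose that $\sum_i\chi_in_i/d_i=0$ for all real $r$. Distinct monomials in $X$ are distinct exponentials in $r$. Hence $\sum_i\chi_in_i\prod_{j\ne i}d_j$ is the zero polynomial, and $d_i$ divides $\chi_in_i\prod_{j\ne i}d_j$.

The linear form $d_i$ is not proportional to any other $d_j$, because the words differ. It is not proportional to $n_i$, because $S\ge2$ and the $\vartheta_{c,t}$ are distinct. So $\chi_i=0$ for every $i$.
\end{proof}

\noindent\textbf{A readout that misses the mean.} The last example shows that the condition $s_0>0$ cannot be dropped. Let $S=1$, and use sigmoid perceptron blocks in which the rows of $(W_l,b_l)$ are independent and uniform in the unit ball. Fix a centered unit vector $\xi$. Take the inputs $-\xi,0,\xi$, the targets $1,-1,1$, and the initial readout $a=\xi$.

By Proposition \ref{p:mlp}, $\lambda>0$. The linearized network therefore converges at a rate independent of depth. The actual network does not, which also shows that the scaling \eqref{e:net} lies outside the kernel regime.

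\begin{proposition}\label{p:counter}
For gradient flow in this example and every fixed $T$, the probability that $E(T)\le1/4$ tends to $0$ as $L\to\infty$.
\end{proposition}

\begin{proof}
Let $\tilde\theta$ be the gradient flow restricted to the affine subspace on which $w_l=w_l^0$, $U_l=\xi v_l^\top$ for some $v_l\in\R^m$, and $a\in\R\xi$. Up to time $T$, both flows stay within $R=\sqrt{TE_0}$ of $\theta^0$.

Along $\tilde\theta$ the states lie on the line $\R\xi$, and each block is increasing on this line once $MR<\sqrt L$. The three outputs are then monotone, which forces $E(\tilde\theta)\ge1/3$.

We now bound the component of $\nabla E(\tilde\theta)$ normal to the subspace. Its part in $a$ vanishes. Its part in $w_l$ has norm $O(|v_l|/\sqrt L)$. For the part in $U_l$, let $Q=I-\xi\xi^\top$ and $d_l=\partial f/\partial h_l$. The Jacobian $\Lambda_l$ of $\LN$ at $h_{l-1}$ is symmetric and commutes with $Q$. Therefore
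\[
Qd_{l-1}=Qd_l+\frac{\xi\cdot d_l}{\sqrt L}\,\Lambda_l\,(W_lQ)^\top\mathrm{diag}(\sigma')\,v_l,\qquad Qd_L=0 .
\]
The vectors $v_l$, the states, the derivatives $\sigma'$ and the bounded scalars $\xi\cdot d_l$ depend only on the variables $(W_j\xi,b_j)_j$. Given these variables, the matrices $W_lQ$ are independent, bounded and of mean zero. Hence $|Qd_l|^2$ has expectation $O(\sum_j|v_j|^2/L)=O(1/L)$.

The normal part in $U_l$ is bounded by a constant times $L^{-1/2}$ times the sum of $|Qd_l|$ over the three inputs. So the whole normal component has expected squared norm $O(1/L)$, uniformly on $[0,T]$. Lemma \ref{l:smooth} and Gr\"onwall's inequality give $|\theta(T)-\tilde\theta(T)|\to0$ in probability, and the same then holds for the difference of the losses.
\end{proof}

\section{Conclusion and Future Work}\label{s:con}
This paper shows that the loss of a deep normalized residual network is a global Lyapunov function for its training, however large the initial loss is. Layer normalization leaves a direction along which signals reach the output unchanged, and depth provides an initial segment of blocks that still distinguishes the inputs. Together they give a gradient bound of order $1/\rho$, which yields exact interpolation, the Bayes risk, and settling times that do not depend on depth.

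Several restrictions remain. The output is a scalar, the embeddings are fixed, and the branches start at zero. There is no normalization after the last block. Such a layer would hide the mean from the readout, and Proposition \ref{p:counter} suggests that a guarantee could then hold only for generic data. We do not treat the mean-field scaling, in which the inner weights of every block move by order one. Our rates are measured against the shallow classes $\mathcal F_V$, so they do not show that feature learning outperforms a kernel method. Finally, we do not know whether the polynomial bounds of Theorem \ref{t:poly} extend to a fully trained readout.

\section*{Broader Impact}
This work is theoretical. Its constants are very conservative and should not be used as run-time certificates in safety-critical systems. Exact interpolation of a sample also says nothing about accuracy on new data.

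\end{document}
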